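# Strong Gaussian approximation at optimal rates for backward means of stochastic processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Medical costs and similar processes are often of most interest in the months preceding a failure event. Chan and Wang (2010) estimated the mean of such a process in backward time from left truncated and right censored data, and proved that the estimator has a Gaussian limit. This paper determines the rate of that approximation. If the total variation of the process has a finite moment of order $q>2$, the standardized estimator can be coupled with its limit with almost sure uniform error $o(n^{1/q-1/2})$. For cumulative processes the moment condition is also necessary. Under exponential tails the error is at most $n^{-1/2}$ times a power of $\log n$, and so is the coverage error of multiplier confidence bands. The dependence within a trajectory is arbitrary. The proof rests on a theorem of Komlós–Major–Tusnády type for random fields of bounded variation, which also covers empirical distribution functions in every dimension.

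## 1. Introduction

Questions about end-of-life cost, or about hospitalizations shortly before death, concern a process read backward from a failure event. Chan and Wang (2010), building on Huang and Louis (1998), estimated the mean of a backward process from incident and prevalent cohorts. Their Theorem 3.1 gives uniform consistency, a linear representation with remainder $o_p(1)$, and weak convergence. Their confidence bands replace the estimator by its Gaussian limit, but the theorem does not say how large an error this causes, or how the error depends on the heavy tails typical of costs.

Related limit theory includes Chan and Wang (2017) on backward regression models, and Gijbels and Wang (1993), Sánchez Sellero, González Manteiga and Van Keilegom (2005) and Stute and Wang (2008) on linear representations of product-limit estimators and integrals. Rates of Gaussian approximation are available for the survival curve. Major and Rejtő (1988) obtained $n^{-1/2}$ up to logarithms under censoring alone, using the univariate construction of Komlós, Major and Tusnády (1975). Tse (2003) obtained $n^{-1/8}(\log n)^{3/2}$ under truncation and censoring.

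A backward process, however, makes each observation infinite dimensional. The multivariate constructions of Massart (1989), Rio (1994) and Cattaneo and Yu (2025) need finite dimensional observations, and their exponents deteriorate with the dimension. Results for general function classes give smaller powers of $n$; see Berthet and Mason (2006), and Chernozhukov, Chetverikov and Kato (2014a) for the rate $n^{-1/6}$ for a supremum. For maxima of many coordinates, Chernozhukov et al. (2022) reached $n^{-1/4}$. The nearly $n^{-1/2}$ rate of Chernozhukov, Chetverikov and Koike (2023) requires nondegeneracy of the covariance matrix, which is lost when a process is finely discretized.

We show that an arbitrary backward process of bounded variation costs nothing in the polynomial rate. Under $q>2$ moments the error is $o(n^{1/q-1/2})$, exactly as for sums of real variables [Komlós, Major and Tusnády (1976), Major (1976)]. The approximation is uniform in backward time and in the interval on which the failure time is conditioned.

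The proof starts from the method of Eldan, Mikulincer and Zhai (2020), who embed each summand in a martingale and replace the random covariance of the sum by its mean. Their Euclidean error bound contains the square root of the dimension. We bound the relevant matrix square roots in operator norm, so that the error in any fixed direction depends only logarithmically on the dimension. We combine this with the binary embedding of Dubins (1968) and with the dyadic factorization of orthants used in discrepancy theory [see Matoušek, Nikolov and Talwar (2020)]. A decomposition by the size of the trajectory then removes all logarithms under polynomial moments.

Section 2 introduces the processes. Section 3 states the results for the estimator and its confidence bands, and Section 4 gives the general approximation theorem. Section 5 contains examples, including lower bounds, and Section 6 has closing remarks. Proofs are in the Appendix.

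## 2. Backward processes and their variation

Let $T$ be the time from an initial event to failure, and let $Y$ be a forward process such as accumulated cost. Fix $0<\tau_0<\tau_1<\infty$. For $T\ge\tau_0$ the backward process is $V(u)=\int_{[T-u,T]}dY(s)$, $0\le u\le\tau_0$. The estimand is
$$\mu_{t_1,t_2}(u)=E\{V(u)\mid t_1\le T<t_2\},\qquad \tau_0\le t_1<t_2\le\tau_1 .$$

We use only that $V$ is right continuous and of bounded variation. Its size is measured by
$$A=\{|V(0)|+\text{variation of }V\text{ on }[0,\tau_0]\}\,I(\tau_0\le T<\tau_1).$$
We call $V$ *cumulative* if it is nonnegative and nondecreasing, as costs and event counts are. In that case $A=V(\tau_0)I(\tau_0\le T<\tau_1)$.

A nonnegative variable $A$ has an *$\alpha$-exponential tail* if $E\exp(cA^\alpha)<\infty$ for some $c>0$. Bounded variables are included as $\alpha=\infty$, with $1/\alpha=0$.

## 3. Gaussian approximation of the estimator

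### 3.1. Data structure

The sampling model is that of Chan and Wang (2010). The truncation and censoring times satisfy $W\le C$, and $(W,C)$ is independent of $(T,V)$ in the population. Subjects are sampled conditionally on $T\ge W$. With $X=\min(T,C)$ and $\Delta=I(T\le C)$, the data are independent copies $O_i$ of $(W,X,\Delta,\Delta V)$.

All integrals in forward time are restricted to $[\tau_0,\tau_1)$. Put
$$R_i(t)=I(W_i\le t\le X_i),\quad N_i(t)=\Delta_iI(\tau_0\le X_i\le t),\quad N_i^V(t,u)=V_i(u)N_i(t).$$
Let $R,N,N^V$ be their sample averages, and let $G=ER_i$. Write $\Lambda$ for the cumulative hazard of $T$, and set
$$S(t)=P(T\ge t\mid T\ge\tau_0),\qquad \Phi(t,u)=E\{V(u)I(T\le t)\mid T\ge\tau_0\}.$$
For an interval $\mathcal I$, $\Phi(\mathcal I,u)$ is the mass that $\Phi(dt,u)$ gives to $\mathcal I$. The same notation is used for other functions of $t$. Finally,
$$M_i(dt)=N_i(dt)-R_i(t)\Lambda(dt),\qquad M_i^V(dt,u)=N_i^V(dt,u)-R_i(t)\frac{\Phi(dt,u)}{S(t)} .$$

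### 3.2. Conditions

**(C1)** $T$ has a continuous distribution, and $G(t)\ge g_0>0$ on $[\tau_0,\tau_1)$.

**(C2)** $EA^2<\infty$.

Chan and Wang refer to support restrictions without listing them. Condition (C1) is the explicit form used here; their proof also divides by $R$ and $G$ throughout the interval. For cumulative processes, (C2) follows from their assumption $EV^2(\tau_0)<\infty$.

### 3.3. The estimator and its large sample properties

Let $\hat S(t)=\prod_{\tau_0\le s<t}\{1-N(ds)/R(s)\}$, $\kappa=S(t_1)-S(t_2)$ and $\hat\kappa=\hat S(t_1)-\hat S(t_2)$. With $0/0=0$, the Chan–Wang estimator is
$$\hat\mu_{t_1,t_2}(u)=\frac{\hat\Phi([t_1,t_2),u)}{\hat\kappa},\qquad \hat\Phi(t,u)=\int_{[\tau_0,t]}\frac{\hat S(s)}{R(s)}N^V(ds,u).$$
The product can start at $\tau_0$ because earlier factors cancel in the ratio. Their influence function is
$$\xi_i(t_1,t_2,u)=\frac1\kappa\int_{[t_1,t_2)}\frac{S(s)}{G(s)}M_i^V(ds,u)-\frac1{\kappa^2}\int_{[t_1,t_2)}\frac{H(s,u)}{G(s)}M_i(ds),\tag{3.1}$$
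where $H(s,u)=\Phi([s,t_2),u)S(t_1)+\Phi([t_1,s),u)S(t_2)$.

Fix $0<\kappa_0\le S(\tau_0)-S(\tau_1)$, and let $\mathcal T$ be the set of all $(t_1,t_2,u)$ with $\kappa\ge\kappa_0$. By a *Gaussian sequence* we mean independent, tight, centered Gaussian processes $Z_1,Z_2,\dots$ on $\mathcal T$ with the covariance of $\xi_1$, defined together with the data on an enlarged, complete probability space. For every $n$, the process $n^{-1/2}\sum_{i\le n}Z_i$ has exactly the limit law found by Chan and Wang. Put
$$D_n=\sup_{\mathcal T}\Big|n^{1/2}(\hat\mu-\mu)-n^{-1/2}\sum_{i=1}^nZ_i\Big| .$$

**Theorem 3.1.** *Assume (C1) and (C2). Then*
$$\sup_{\mathcal T}\Big|n^{1/2}(\hat\mu-\mu)-n^{-1/2}\sum_{i=1}^n\xi_i\Big|=O\{n^{-1/2}(\log n)^{3/2}\}\quad a.s.\tag{3.2}$$
*In each of cases (a)–(c) there is a Gaussian sequence with the stated property.*

*(a) With no further assumption, $D_n\to0$ in probability and $D_n=o\{(\log\log n)^{1/2}\}$ a.s.*

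*(b) If $EA^q<\infty$ for some $q>2$, then $D_n=o(n^{1/q-1/2})$ a.s.*

*(c) If $A$ has an $\alpha$-exponential tail, then $D_n=O\{n^{-1/2}(\log n)^{11/2+1/\alpha}\}$ a.s.*

*Conversely, if $V$ is cumulative, $q>2$, and $D_n=O(n^{1/q-1/2})$ a.s. for some Gaussian sequence, then $EA^q<\infty$.*

Formula (3.2) and part (a) recover the conclusions of Chan and Wang's theorem. They are of familiar types; compare Gijbels and Wang (1993) and Dudley and Philipp (1983). The main contribution is parts (b) and (c).

### 3.4. Accuracy of confidence bands

Fix $t_1<t_2$ with $\kappa>0$, and let
$$\zeta_i(u)=\frac{\Delta_iI(t_1\le X_i<t_2)}{\kappa\,G(X_i)}\Big\{S(X_i)V_i(u)-\frac{H(X_i,u)}{\kappa}\Big\}.$$
This is the jump of the martingale in (3.1), so $E\zeta_i(u)\zeta_i(u')=E\xi_i(u)\xi_i(u')$. Define $\hat\zeta_i$ by substituting $\hat S,\hat\Phi,R$ for $S,\Phi,G$. Put $\sigma^2(u)=E\zeta_1^2(u)$ and $\hat\sigma^2(u)=n^{-1}\sum\hat\zeta_i^2(u)$.

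Let $U\subset[0,\tau_0]$ be an interval, and let $g_i$ be independent standard normal variables, independent of the data. For $0<a<1$, let $b$ be the conditional $(1-a)$-quantile, given the data, of
$$L_n^*=\sup_{u\in U}\Big|n^{-1/2}\sum_{i=1}^ng_i\hat\zeta_i(u)\Big|\Big/\hat\sigma(u).$$
This is Chan and Wang's multiplier procedure with the standardized maximum.

**Theorem 3.2.** *Assume (C1), that $A$ has an $\alpha$-exponential tail, and that $\inf_U\sigma>0$. Then*
$$P\{|\hat\mu(u)-\mu(u)|\le n^{-1/2}b\,\hat\sigma(u)\text{ for all }u\in U\}=1-a+O\{n^{-1/2}(\log n)^{4+1/\alpha}\}.$$

## 4. Extensions of the approximation

### 4.1. Random fields of bounded variation

Let $\nu$ be a random finite signed measure on a compact box in $\mathbb R^r$. Write $|\nu|$ for its variation measure, $\|\nu\|$ for its total variation, and $\nu(x)=\nu\{y:y\le x\}$ for its distribution function. Theorem 3.1 is derived from the case $r=2$ of the next result.

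**Theorem 4.1.** *Let $\nu_1,\nu_2,\dots$ be independent copies of $\nu$, where $E\nu=0$ and $E\|\nu\|^2<\infty$. In each case below, an enlarged probability space carries independent centered Gaussian fields $Z_i$, with covariance $E\nu(x)\nu(y)$, such that*
$$\mathcal D_n=\sup_x\Big|\sum_{i=1}^n\{\nu_i(x)-Z_i(x)\}\Big|$$
*has the stated order.*

*(a) With no further assumption, $\mathcal D_n=o_p(n^{1/2})$ and $\mathcal D_n=o\{(n\log\log n)^{1/2}\}$ a.s.*

*(b) If $E\|\nu\|^q<\infty$ for some $q>2$, then $\mathcal D_n=o(n^{1/q})$ a.s.*

*(c) If $\|\nu\|$ has an $\alpha$-exponential tail, then $\mathcal D_n=O\{(\log n)^{r+7/2+1/\alpha}\}$ a.s.*

### 4.2. Distribution estimation

For fixed $u$, the distribution function of $V(u)$ is estimated by applying $\hat\mu$ to the process $m\mapsto I\{V(u)\le m\}$. After a monotone change of index this is a bounded cumulative process. Theorem 3.1(c) therefore applies to it with no moment condition on $V$.

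For complete data, map $\mathbb R^d$ into a box coordinatewise and let $\nu_i$ be a centered point mass. Theorem 4.1(c) gives the following.

**Corollary 4.2.** *Let $F_n$ be the empirical distribution function of an i.i.d. sample from any distribution $F$ on $\mathbb R^d$. There are independent $F$-Brownian bridges $Z_i$ such that*
$$\sup_x\Big|n\{F_n(x)-F(x)\}-\sum_{i=1}^nZ_i(x)\Big|=O\{(\log n)^{d+7/2}\}\quad a.s.$$

Smaller logarithmic powers are known for $d=1$ [Komlós, Major and Tusnády (1975)] and, at fixed $n$, for the uniform law with $d=2$ [Tusnády (1977)]. For $d\ge3$ the earlier bounds known to us grow as powers of $n$ [Csörgő and Horváth (1988), Massart (1989), Rio (1994)]. Lower bounds, obtained through discrepancy theory, are due to Beck (1985).

## 5. Examples

### 5.1. A single terminal expense

Let $V(u)=A_0I(U_0\le u)$, where $A_0>0$, $U_0$ is uniform on $(0,\tau_0)$, and $A_0,U_0,T$ are independent. Assume (C1) and (C2). Both $\mu$ and the Gaussian limit are continuous in $u$. On the other hand, $n^{1/2}\hat\mu_{\tau_0,\tau_1}$ has jumps of sizes $n^{-1/2}\Delta_iA_i\hat S(X_i)/\{\hat\kappa R(X_i)\}$. Since $\hat S(\tau_1)\to S(\tau_1)>0$, there is $c>0$ such that almost surely, for all large $n$,
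$$D_n\ge c\,n^{-1/2}\max_{i\le n}\Delta_iA_i .$$

This holds for every coupling, even one chosen separately for each $n$. If $P(A_0>x)\sim x^{-q}(\log x)^{-2}$, the lower bound has order $n^{1/q-1/2}(\log n)^{-2/q}$ in probability. If $P(A_0>x)=\exp(-x^\alpha)$, it has order $n^{-1/2}(\log n)^{1/\alpha}$. Thus the powers of $n$ in Theorem 3.1(b) and (c) cannot be improved, even in probability.

### 5.2. Recurrent hospitalization costs

In the simulation model of Chan and Wang (2010), $\tau_0=1$ and $\tau_1=20$, and (C1) holds. Given $T\ge1$, the number of admissions is Poisson with a gamma frailty, and each cost is gamma with shape bounded by a multiple of a second gamma frailty. The count and the second frailty have $L^p$ norms of order $p$. Hence the $L^p$ norm of $A$ is $O(p^2)$, and $\alpha=1/2$ is permitted. On any interval $[u_0,1]$ with $u_0>0$, Theorem 3.2 gives coverage error $O\{n^{-1/2}(\log n)^6\}$.

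## 6. Concluding remarks

The polynomial rate of Gaussian approximation for the backward mean is governed by the tail of the total variation. It does not depend on how the increments of the process are related to each other or to the failure time.

The logarithmic exponents in Theorems 3.1(c), 3.2 and 4.1(c) are not claimed to be sharp. The lower bounds of Section 5.1 concern coupling; the coverage error of a symmetric band may be smaller than the bound in Theorem 3.2. We have also not treated intervals on which the at-risk probability tends to zero.

## Appendix: Proofs

We write $\|\cdot\|_p$ for the $L^p$ norm, $|\cdot|$ for the Euclidean norm and $|\cdot|_{\rm op}$ for the operator norm. The constant $K$ may change between occurrences. It is universal in Section A.1 and depends only on $r$ in Section A.2. Afterwards it may also depend on the underlying distribution and on fixed parameters. It never depends on $n$, and dependence on a variable moment order $p$ is shown by a subscript.

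### A.1. Coupling of random vectors

We use the matrix Bernstein inequality [Tropp (2012), Theorem 1.4]. Suppose $Y_i$ are independent, centered, symmetric $d\times d$ matrices with $|Y_i|_{\rm op}\le c$ and $|\sum EY_i^2|_{\rm op}\le v$. Then
$$P\Big(\Big|\sum Y_i\Big|_{\rm op}\ge x\Big)\le2d\exp\{-x^2/(2v+2cx/3)\}.$$
Integration gives, for $p\ge\max(2,\log d)$,
$$\Big\|\,\Big|\sum Y_i\Big|_{\rm op}\Big\|_p\le K(\sqrt{vp}+cp).\tag{A.1}$$

**Lemma A.1.** *Let $e_1,\dots,e_n$ be independent random vectors in $\mathbb R^d$ with $|e_i|\le1$. Put $B=\sum e_ie_i^\top$, $\bar B=EB$ and $m=\operatorname{tr}\bar B$. For $p\ge\max(2,\log d)$,*
$$\big\|\,|B^{1/2}-\bar B^{1/2}|_{\rm op}\big\|_p\le K\sqrt p\,\log(2+m).$$

*Proof.* The identity $\sqrt x=(2/\pi)\int_0^\infty x(x+s^2)^{-1}ds$ gives
$$B^{1/2}-\bar B^{1/2}=\frac2\pi\int_0^\infty\Psi_s\,ds,\qquad \Psi_s=s^2\{(\bar B+s^2I)^{-1}-(B+s^2I)^{-1}\}.$$
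We bound $\Psi_s$ in three ways.

First, $\Psi_s$ is a difference of two matrices lying between $0$ and $I$, so $|\Psi_s|_{\rm op}\le1$.

Second, put $Q=(\bar B+s^2I)^{-1/2}$ and $F=Q(B-\bar B)Q$. Then $\Psi_s=s^2Q\{I-(I+F)^{-1}\}Q$. Hence $|\Psi_s|_{\rm op}\le2|F|_{\rm op}$ when $|F|_{\rm op}\le1/2$, and by the first bound this also holds otherwise. The matrix $F$ is the sum of the centered matrices $(Qe_i)(Qe_i)^\top$. Since $|Qe_i|\le1/s$, these have norm at most $s^{-2}$, and the sum of their expected squares is at most $s^{-2}Q\bar BQ\preceq s^{-2}I$. By (A.1),
$$\big\||\Psi_s|_{\rm op}\big\|_p\le K\sqrt p/s\qquad(s\ge\sqrt p).$$

Third, the resolvent identity gives $|\Psi_s|_{\rm op}\le s^{-2}|B-\bar B|_{\rm op}$. By (A.1), the $L^p$ norm of this is at most $Ks^{-2}(\sqrt{mp}+p)$.

Split the integral at $\sqrt p$ and $\sqrt{p(1+m)}$, use the three bounds in order, and apply Minkowski's inequality. ∎

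In the next lemmas each summand is paired with a variable $\eta_i$ taking values in a standard Borel space. We call a random element *admissible* if it is a measurable function of the pairs and of one independent uniform variable, and if it is independent of $(\eta_1,\dots,\eta_n)$.

**Lemma A.2.** *Let $(\eta_i,y_i)$, $i\le n$, be independent pairs with $y_i\in\mathbb R^d$, $|y_i|\le1$, $E(y_i\mid\eta_i)=0$ and $\sum E|y_i|^2\le v$. There is an admissible centered Gaussian vector $z$, with the covariance of $\sum y_i$, such that*
$$\Big\|\theta^\top\Big(\sum y_i-z\Big)\Big\|_p\le Kp^{5/2}|\theta|$$
*for all $\theta\in\mathbb R^d$ and all $p\ge\max(2,\log d,\log v)$.*

*Proof.* It suffices to construct the joint law on some probability space. The transfer theorem [Kallenberg (2002), Theorem 6.10] then realizes $z$ as a function of the given pairs and an independent uniform variable.

*Embedding.* Let $E_1,E_2,\dots$ generate the Borel sets of $\mathbb R^d$. The conditional means of $y_i$ given $\eta_i$ and $I(y_i\in E_1),\dots,I(y_i\in E_k)$ form a martingale in $k$. It starts at zero, stays in the unit ball and converges to $y_i$. Given the past, its next value has at most two possibilities, and the current value lies on the segment joining them.

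Take independent real Brownian motions $\beta_i$, independent of all the $\eta_i$. Realize each step by moving along the segment according to $\beta_i$ until an endpoint is reached. The exit probabilities are the required ones, because they are determined by the mean. If the step has only one possible value, draw the indicator with an auxiliary coin, using no time.

Let $\mathcal F_t$ be the Brownian filtration, with all $\eta_i$ and all coins included in $\mathcal F_0$. Let $\vartheta_i$ be the total time used for the $i$th summand. We obtain martingales
$$y_i(t)=\int_0^te_i(s)\,d\beta_i(s),\qquad |y_i(t)|\le1,\qquad |e_i(s)|=I(s<\vartheta_i)\ \text{for a.e. }s .$$
The predictable processes $e_i$ are independent across $i$, and $(\eta_i,y_i(\infty))$ has the law of $(\eta_i,y_i)$.

Since $|y_i(t)|^2-t\wedge\vartheta_i$ is a martingale, $E\vartheta_i=E|y_i|^2$ and $E(\vartheta_i-t)^+\le P(\vartheta_i>t)$. Put $m(t)=\sum P(\vartheta_i>t)$ and $f(t)=\int_t^\infty m(s)\,ds$. Then $f(0)\le v$ and $f\le-f'$ almost everywhere, so $f(t)\le ve^{-t}$. Because $m$ is nonincreasing,
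$$m(t)\le 2f(t/2)/t\le2ve^{-t/2}/t.\tag{A.2}$$

*Coupling.* Let $\mathbf e_t$ be the $d\times n$ matrix with columns $e_i(t)$. Put $B_t=\mathbf e_t\mathbf e_t^\top$ and $\bar B_t=EB_t$. Write $\mathbf e_t=B_t^{1/2}P_t$ for the polar decomposition, so that $P_tP_t^\top$ is the projection onto the range of $B_t$. Adjoin an independent $d$-dimensional Brownian motion $\beta'$ and set
$$\omega_t=\int_0^tP_s\,d\beta(s)+\int_0^t(I-P_sP_s^\top)\,d\beta'(s).$$
By Lévy's characterization, $\omega$ is a Brownian motion independent of $\mathcal F_0$. Moreover $\sum y_i(\infty)=\int_0^\infty B_t^{1/2}d\omega_t$. Define
$$z=\int_0^\infty\bar B_t^{1/2}\,d\omega_t .$$
The integrand is deterministic. Hence $z$ is Gaussian and independent of $\mathcal F_0$, and its covariance $\int\bar B_t\,dt$ is that of $\sum y_i$.

*Error.* Put $\delta_t=|B_t^{1/2}-\bar B_t^{1/2}|_{\rm op}$. A continuous martingale $M$ starting at zero satisfies $\|M_\infty\|_p\le2\sqrt p\,\|\langle M\rangle_\infty^{1/2}\|_p$ [Carlen and Krée (1991)]. With Minkowski's inequality this gives
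$$\Big\|\theta^\top\Big(\sum y_i(\infty)-z\Big)\Big\|_p\le2\sqrt p\,|\theta|\Big(\int_0^\infty\|\delta_t\|_p^2\,dt\Big)^{1/2}.\tag{A.3}$$

We have $\operatorname{tr}\bar B_t=m(t)$ for almost every $t$, and $v\le e^p$. Lemma A.1 and (A.2) give $\|\delta_t\|_p\le K\sqrt p\,\{p+\log^+(1/t)\}$. The integral over $t\le4p$ is therefore at most $Kp^4$.

For $t>4p$, (A.2) gives $m(t)\le e^{-t/4}$. On $\{B_t=0\}$ we have $\delta_t\le m(t)^{1/2}$, and $P(B_t\ne0)\le m(t)$. The Cauchy–Schwarz inequality and Lemma A.1 with exponent $2p$ give
$$\|\delta_t\|_p\le m(t)^{1/2}+K\sqrt p\,m(t)^{1/(2p)}.$$
The integral over $t>4p$ is thus at most $Kp^2$. Substitution in (A.3) completes the proof. ∎

### A.2. Coupling of bounded fields

All fields are taken right continuous, so they are determined by countably many coordinates. We use two standard facts about centered Gaussian processes [van der Vaart and Wellner (1996), Corollary 2.2.8 and Proposition A.2.1]. Suppose a semimetric dominates the standard deviations of the increments and has covering numbers $\mathcal N(\epsilon)$. Then the expected largest increment over distances at most $\delta$ is at most $K\int_0^\delta\{\log\mathcal N(\epsilon)\}^{1/2}d\epsilon$. Also, the $L^p$ norm of a Gaussian supremum exceeds its mean by at most $K\sqrt p$ times the largest standard deviation.

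**Lemma A.3.** *Let $\nu_1,\dots,\nu_n$ be random signed measures with $\sum E\|\nu_i\|^2\le v$. Let $\lambda_l$ be the $l$th marginal distribution function of the measure $\sum E(\|\nu_i\|\,|\nu_i|)$, and put $\rho^2(x,y)=\sum_l|\lambda_l(x_l)-\lambda_l(y_l)|$. The centered Gaussian field $\Gamma$ with covariance $\sum E\nu_i(x)\nu_i(y)$ has a uniformly $\rho$-continuous version. For $p\ge2$,*
$$\big\|\sup|\Gamma|\big\|_p\le K\sqrt{pv},\qquad \Big\|\sup_{\rho^2(x,y)\le r}|\Gamma(x)-\Gamma(y)|\Big\|_p\le K\{p+\log(2+v)\}^{1/2}.$$

*Proof.* The symmetric difference of the orthants below $x$ and $y$ is covered by $r$ coordinate slabs. Hence $E\{\Gamma(x)-\Gamma(y)\}^2\le\rho^2(x,y)$. Also $E\Gamma^2(x)\le v$ and $\mathcal N(\epsilon)\le(1+rv/\epsilon^2)^r$. The two facts above give the result. ∎

**Lemma A.4.** *Let $(\eta_i,\nu_i)$, $i\le n$, be independent pairs with $\|\nu_i\|\le1$, $E(\nu_i\mid\eta_i)=0$ and $\sum E\|\nu_i\|\le v$. There is an admissible centered Gaussian field $\Gamma$, with the covariance of $\sum\nu_i$, such that for every $p\ge2$,*
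$$\Big\|\sup_x\Big|\sum\nu_i(x)-\Gamma(x)\Big|\Big\|_p\le\min\big[K\{p+\log(2+v)\}^{r+5/2},\ K_pv^{1/p}\big].$$

*Proof.* Cut each axis into the intervals on which the integer part of the corresponding marginal distribution function of $\sum E|\nu_i|$ is constant. There are at most $v+1$ such intervals. Each contains its left endpoint, and has marginal mass at most one when that endpoint is removed. The left endpoints form a grid. Write $x^-$ for $x$ rounded down to the grid, and put $p'=p+r\log\{4(v+1)\}$.

*On the grid.* On an axis with grid points $a_1<a_2<\cdots$, form the cells $\{a_1\},(a_1,a_2],\dots$. Add empty cells so that each axis has $2^k\le2(v+1)$ of them. A *dyadic box* is a product of dyadic blocks of cells. There are $d\le\{4(v+1)\}^r$ dyadic boxes, and they fall into $(k+1)^r$ families of disjoint boxes. Thus the vectors
$$y_i=(k+1)^{-r/2}\big(\nu_i(Q)\big)_{Q\text{ dyadic}}$$
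satisfy $|y_i|\le\|\nu_i\|\le1$ and $\sum E|y_i|^2\le v$.

The orthant below a grid point $x$ is a disjoint union of at most $(k+1)^r$ dyadic boxes. Hence $\nu_i(x)=\theta_x^\top y_i$ for a fixed vector with $|\theta_x|\le(k+1)^r$. Take $z$ from Lemma A.2 and put $\Gamma(x)=\theta_x^\top z$ on the grid. There are at most $e^{p'}$ grid points, so
$$\Big\|\max_{x\text{ in grid}}\Big|\sum\nu_i(x)-\Gamma(x)\Big|\Big\|_{p'}\le eK(k+1)^r(p')^{5/2}\le K(p')^{r+5/2}.$$
Extend $\Gamma$ to the whole box by drawing from its conditional law given the grid values, using fresh randomness. This preserves admissibility.

*Off the grid.* The difference $|\sum\nu_i(x)-\sum\nu_i(x^-)|$ is at most the sum of the masses that $\sum|\nu_i|$ gives to $r$ slabs, chosen from a fixed family of at most $r(v+1)$ slabs. Each such mass is a sum of independent $[0,1]$-valued variables with total mean at most one, so its exponential has mean at most $e^{e-1}$. The largest mass therefore has $L^p$ norm at most $Kp'$. Since $\rho^2(x,x^-)\le r$, Lemma A.3 controls $\Gamma(x)-\Gamma(x^-)$. This proves the first bound.

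The second bound follows from the first when $v\ge1$. For $v<1$, Rosenthal's inequality for nonnegative variables gives $E(\sum\|\nu_i\|)^p\le K_p(v^p+v)$. Lemma A.3 gives $\|\sup|\Gamma|\|_p\le K\sqrt{pv}\le K_pv^{1/p}$. ∎

### A.3. Proof of Theorem 4.1

*Decomposition by size.* Let $J$ be the least integer $j\ge0$ with $\|\nu\|\le2^j$. For $j\ge-1$ put
$$\eta^{(j)}=\nu I(J>j),\qquad \nu^{(j)}=E(\nu\mid\eta^{(j)}).$$
The σ-fields generated by $\eta^{(j)}$ decrease in $j$, and $\nu^{(-1)}=\nu$. The differences $\chi^{(j)}=\nu^{(j-1)}-\nu^{(j)}$, $j\ge0$, are therefore uncorrelated and satisfy $E(\chi^{(j)}\mid\eta^{(j)})=0$.

Let $\bar\nu_j=E(\nu\mid J\le j)$, taken as zero if the event is null. Then $\|\bar\nu_j\|\le2^j$ and $\nu^{(j)}=\bar\nu_j+(\nu-\bar\nu_j)I(J>j)$. Since $\nu^{(j)}$ has mean zero, it is the centered version of $(\nu-\bar\nu_j)I(J>j)$. Hence for $j\ge0$,
$$E\|\nu^{(j)}\|^s\le4^sE\{\|\nu\|^sI(J>j)\},\qquad s=1,2.\tag{A.4}$$
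The measure $\chi^{(j)}$ vanishes on $\{J>j\}$, equals $\nu-\bar\nu_j$ on $\{J=j\}$, and equals the constant $\bar\nu_{j-1}-\bar\nu_j$ on $\{J<j\}$. It has mean zero, so
$$\|\chi^{(j)}\|\le2^{j+1},\qquad E\|\chi^{(j)}\|\le2^{j+2}P(J=j).\tag{A.5}$$

*Construction.* Divide the positive integers into consecutive blocks of lengths $n_m$, $m\ge0$. Take $n_m=2^m$ in cases (a) and (b), and $n_m=2^{2^m}$ in case (c).

For each block $m$ and each $j\ge0$, apply Lemma A.4 in dimension $r+1$ to the pairs $(\eta_i^{(j)},\,2^{-j-1}\chi_i^{(j)}\otimes\delta_i)$, with $i$ in the block. Here $\delta_i$ is the unit mass at $i$, and a new uniform variable is used for each $(m,j)$. The distribution function of the sum of these measures records all partial sums within the block. The increments of the Gaussian field in its last coordinate, multiplied by $2^{j+1}$, are independent Gaussian fields $Z_i^{(j)}$ with the covariance of $\chi^{(j)}$.

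Let $\mathcal E_{mj}$ be the largest absolute partial sum of $\chi_i^{(j)}(x)-Z_i^{(j)}(x)$ within the block, over all $x$. By (A.5) and Lemma A.4,
$$\|\mathcal E_{mj}\|_p\le2^j\min\big[K(p+\log n_m)^{r+7/2},\ K_p\{n_mP(J=j)\}^{1/p}\big].\tag{A.6}$$

Within a block, the Gaussian fields at levels above $j$ are functions of $(\eta_i^{(j)})_i$ and of their own uniform variables. By admissibility, the field at level $j$ is independent of all of them jointly. Different blocks are independent. Thus all the $Z_i^{(j)}$ are mutually independent.

It follows that $\sum_{j_0<j\le j_1}Z_i^{(j)}$ is Gaussian with the covariance of $\nu^{(j_0)}-\nu^{(j_1)}$. By (A.4) and Lemma A.3, the series $Z_i=\sum_{j\ge0}Z_i^{(j)}$ converges in mean square for the supremum norm. The $Z_i$ are independent Gaussian fields with the covariance of $\nu$.

For any cutoff $j_0=j_0(m)\ge0$, the largest error accumulated within block $m$ is at most $\mathcal L_m+\mathcal P_m+\mathcal Q_m$, where
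$$\mathcal L_m=\sum_{j\le j_0}\mathcal E_{mj},\qquad \mathcal P_m=\sum_{i\text{ in block }m}\|\nu_i^{(j_0)}\|,$$
and $\mathcal Q_m$ is the largest absolute partial sum of the fields $\sum_{j>j_0}Z_i^{(j)}$. By (A.4) and Lemma A.3 in dimension $r+1$,
$$E\mathcal P_m\le4n_mE\{\|\nu\|I(J>j_0)\},\qquad \|\mathcal Q_m\|_p^2\le Kp\,n_mE\{\|\nu\|^2I(J>j_0)\}.\tag{A.7}$$

*Cases (a) and (b).* Let $q=2$ in case (a). Put $h_m=2^{m/q}$, $j_0=\lfloor m/q\rfloor$ and $a_j=2^{jq}P(J=j)$, so that $\sum a_j<\infty$. With $p=2q$, (A.6) gives
$$\|\mathcal E_{mj}\|_{2q}/h_m\le K(2^j/h_m)^{1/2}a_j^{1/(2q)}.$$
Minkowski's and Jensen's inequalities give the first bound below, and (A.7) gives the other two:
$$E(\mathcal L_m/h_m)^{2q}\le K\sum_{j\le j_0}(2^j/h_m)^{1/2}a_j,$$
$$E(\mathcal P_m/h_m)\le K\sum_{j>j_0}(h_m/2^j)^{q-1}a_j,\qquad E(\mathcal Q_m/h_m)^2\le K\sum_{j>j_0}(h_m/2^j)^{q-2}a_j .$$

Sum over $m$ and interchange the sums. For $q>2$ each total is at most $K\sum a_j$. The block errors are then $o(h_m)$ almost surely. Adding them over $m\le\log_2n$ proves (b).

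For $q=2$ the same argument shows that $\mathcal L_m+\mathcal P_m=o(h_m)$, almost surely and in mean. By (A.7), $\|\mathcal Q_m\|_p\le\epsilon_mh_m\sqrt p$ for all $p\ge2$, where $\epsilon_m\to0$. Hence $E\mathcal D_n=o(n^{1/2})$. Markov's inequality with $p=2\log m$ and the Borel–Cantelli lemma give $\mathcal Q_m=o\{h_m(\log m)^{1/2}\}$ almost surely. This proves (a).

*Case (c).* For large $m$, choose $j_0$ with $2^{j_0}\le K(\log n_m)^{1/\alpha}$ and $E\{\|\nu\|^2I(J>j_0)\}\le n_m^{-2}$. By (A.7), $\mathcal P_m+\mathcal Q_m\to0$ almost surely. Taking $p=\log n_m$ in (A.6), Markov's inequality gives
$$P\{\mathcal L_m>K(\log n_m)^{r+7/2+1/\alpha}\}\le1/n_m .$$
These probabilities are summable. The numbers $\log n_m$ grow geometrically, and $\log n_m\le2\log n$ when $n$ lies in block $m\ge1$. Adding the block errors proves (c). ∎

### A.4. Proof of Theorem 3.1

Since $EN_i(dt)=G(t)\Lambda(dt)$, we have $\Lambda([\tau_0,\tau_1))\le1/g_0$ and $S\ge e^{-1/g_0}$ on the interval. Thus $w=S/G$ is bounded above and away from zero. On $[\tau_0,\tau_1)$, the subdistribution of $(X_i,V_i)$ on $\{\Delta_i=1\}$ has density $1/w(t)$ with respect to the law of $(T,V)$ given $T\ge\tau_0$. Hence $\Delta_iA_i$ and $A$ satisfy the same moment conditions.

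Use the filtration that contains all $(W_i,C_i)$ initially and reveals $(T_i,V_i)$ at time $T_i$. Given $(W_i,C_i)$, the pair $(T_i,V_i)$ has its population law conditioned on $T\ge W_i$. So $M_i$ and $M_i^V(\cdot,u)$ are martingales. The same is true with any square integrable function of $(T,V)$ in place of $V(u)$.

Call an event *exceptional* if it is contained in the union of $\{\max_{i\le n}\Delta_iA_i>\sqrt n\}$ and an event of probability $O(n^{-2})$. By (C2) and the Borel–Cantelli lemma, a sequence of exceptional events occurs only finitely often, almost surely.

*Step 1: a maximal inequality.* For any predictable $k$ with $|k|\le1$, outside an exceptional event,
$$\sup_{t,u}\Big|\sum_i\int_{[\tau_0,t]}k(s)M_i^V(ds,u)\Big|\le K\sqrt n\log n.\tag{A.8}$$
The same bound holds for $M_i$, which is the case $V\equiv1$.

By the Jordan decomposition we may suppose that $V$ is nondecreasing and $0\le V\le A$. On $\{\max\Delta_iA_i\le\sqrt n\}$, the part $VI(A>\sqrt n)$ contributes only its compensator. This is at most $KnE\{AI(A>\sqrt n)\}\le K\sqrt n$.

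For $V'=VI(A\le\sqrt n)$, divide $[0,\tau_0]$ into at most $n+1$ intervals on each of which $EV'(u)$ varies by at most $EA/n$. Let $v^-$ and $v^+$ be the infimum and supremum of $V'$ on one such interval. The martingale in (A.8) with mark $v^-$ has jumps at most $\sqrt n$, because failures are not tied, and predictable variation at most $Kn$.

A martingale starting at zero with jumps at most $c$ and predictable variation at most $v$ satisfies $P(\sup|M|\ge x)\le2\exp\{-x^2/(2v+2cx)\}$ [van de Geer (1995), Lemma 2.1]. So our martingale is bounded by $K\sqrt n\log n$ outside probability $O(n^{-3})$.

Replacing $v^-$ by $V'(u)$, for $u$ in the interval, changes the martingale by at most $\sum\Delta_i(v_i^+-v_i^-)+K$. This sum has independent terms in $[0,\sqrt n]$ and bounded mean. By the exponential Markov inequality it too is at most $K\sqrt n\log n$ outside probability $O(n^{-3})$. A union bound over the intervals proves (A.8).

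*Step 2: linearization.* Put $\epsilon_n=(\log n/n)^{1/2}$, $\hat\Lambda(dt)=N(dt)/R(t)$ and $\hat w=\hat S/R$. By the Dvoretzky–Kiefer–Wolfowitz inequality, outside probability $O(n^{-2})$,
$$\sup|R-G|+\sup|N-EN|\le K\epsilon_n .$$
On this event, for large $n$, $R\ge g_0/2$ and $1/R$ has variation at most $K$. Integration by parts gives $\sup_t|(\hat\Lambda-\Lambda)([\tau_0,t])|\le K\epsilon_n$. Duhamel's identity reads
$$\frac{\hat S(t)}{S(t)}-1=-\int_{[\tau_0,t)}\frac{\hat S}{S}\,d(\hat\Lambda-\Lambda)=-\frac1n\sum_i\int_{[\tau_0,t)}\frac{\hat w}{S}\,dM_i.\tag{A.9}$$
Since $\hat S/S$ has variation at most $K$, a second integration by parts gives
$$\sup|\hat S-S|+\sup|\hat w-w|\le K\epsilon_n.\tag{A.10}$$

Extend $V$ to $[-1,\tau_0]$ by setting $V=1$ on $[-1,0)$. For $\mathcal I=[t_1,t_2)$ we then have $\Phi(\mathcal I,-1)=\kappa$ and $\hat\Phi(\mathcal I,-1)=\hat\kappa$. Define, linearly in $k$,
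$$\varphi_i^k(t,u)=\int_{[\tau_0,t]}k(s)M_i^V(ds,u)-\int_{[\tau_0,t]}\Big\{\int_{[\tau_0,s)}\frac kS\,dM_i\Big\}\Phi(ds,u).$$
Directly from the definitions,
$$(\hat\Phi-\Phi)(t,u)=\frac1n\sum_i\int_{[\tau_0,t]}\hat w(s)M_i^V(ds,u)+\int_{[\tau_0,t]}\Big(\frac{\hat S(s)}{S(s)}-1\Big)\Phi(ds,u).$$
With (A.9), this is the exact identity $n(\hat\Phi-\Phi)=\sum\varphi_i^{\hat w}$.

Step 1 applies to $w$, and to the predictable process $\hat w-w$ clipped at $\pm K\epsilon_n$. It also applies to these weights divided by $S$. By (A.10), outside an exceptional event,
$$\sup\Big|\sum\varphi_i^w\Big|\le K\sqrt n\log n,\qquad \sup\Big|n(\hat\Phi-\Phi)-\sum\varphi_i^w\Big|\le K(\log n)^{3/2}.\tag{A.11}$$

Fubini's theorem and the identity $H(s,u)/\kappa=\Phi([s,t_2),u)+\mu(u)S(t_2)$ show that
$$\kappa\,\xi_i(t_1,t_2,u)=\varphi_i^w(\mathcal I,u)-\mu(u)\varphi_i^w(\mathcal I,-1).\tag{A.12}$$
Also
$$\hat\kappa(\hat\mu-\mu)(u)=(\hat\Phi-\Phi)(\mathcal I,u)-\mu(u)(\hat\Phi-\Phi)(\mathcal I,-1).$$
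On $\mathcal T$, the function $\mu$ is bounded, $\kappa\ge\kappa_0$ and $|\hat\kappa-\kappa|\le K\epsilon_n$. Thus (A.11) and (A.12) give, outside an exceptional event,
$$\sup_{\mathcal T}\Big|n(\hat\mu-\mu)-\sum\xi_i\Big|\le K(\log n)^{3/2}.\tag{A.13}$$
This proves (3.2).

*Step 3: Gaussian approximation.* The field $\varphi_i^w$ is the distribution function of a centered random signed measure on $[\tau_0,\tau_1]\times[-1,\tau_0]$, with total variation at most $K(1+\Delta_iA_i)$. Apply Theorem 4.1 with $r=2$.

Because $T$ is continuous, Lemma A.3 shows that the Gaussian fields are continuous in $t$. The error bounds therefore also hold for increments over $[t_1,t_2)$. Formula (A.12) defines a linear map into functions on $\mathcal T$ that is bounded for the supremum norm. Applying it to the Gaussian fields gives a Gaussian sequence. Parts (a)–(c) now follow from Theorem 4.1 and (A.13).

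*Step 4: necessity.* Suppose $D_n=O(n^{1/q-1/2})$ almost surely. By (A.13) at $n$ and $n-1$, $\sup|\xi_n-Z_n|=O(n^{1/q})$. The variables $\sup|Z_n|$ are identically distributed with all moments finite, so $\sup|\xi_n|=O(n^{1/q})$ almost surely. The second Borel–Cantelli lemma then forces $E\sup|\xi_1|^q<\infty$.

For cumulative $V$, the variable $\xi_1(\tau_0,\tau_1,\tau_0)$ differs from $\kappa^{-1}w(X_1)\Delta_1A_1$ by a bounded amount. Hence $EA^q<\infty$. ∎

### A.5. Proof of Theorem 3.2

Here "with high probability" means outside an event of probability $O(1/n)$. Under the tail assumption, exceptional events have this order.

*A fixed-sample bound.* Let $(\eta_i,\nu_i)$ be i.i.d., with $r=1$ and $E(\nu_i\mid\eta_i)=0$, and let $\|\nu_i\|$ have a $\gamma$-exponential tail. We claim there is a centered Gaussian process $Z$, with the covariance of $\nu_1$ and independent of $(\eta_i)_{i\le n}$, such that with high probability
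$$\sup\Big|n^{-1/2}\sum\nu_i-Z\Big|\le Kn^{-1/2}(\log n)^{7/2+1/\gamma},\qquad\sup|Z|\le K(\log n)^{1/2}.\tag{A.14}$$

Let $\nu_i'$ be $\nu_iI(\|\nu_i\|\le h)$ minus its conditional mean given $\eta_i$. Choose $h=K(\log n)^{1/\gamma}$ so that $E\|\nu_i-\nu_i'\|^2\le n^{-4}$. Lemma A.4, applied to $\nu_i'/(2h)$ with $p=\log n$, gives a Gaussian process $Z'$ satisfying the first bound for the $\nu_i'$.

Using fresh randomness, extend $Z'$ to a jointly Gaussian pair $(Z',Z'')$ with the covariance of $(\nu_1',\nu_1-\nu_1')$, and put $Z=Z'+Z''$. Markov's inequality and Lemma A.3 show that $\sum\|\nu_i-\nu_i'\|\le1$ and $\sup|Z''|\le n^{-1/2}$ with high probability. Lemma A.3 with $p=\log n$ gives the second bound in (A.14).

*The estimated summands.* By Chebyshev's inequality, $n^{-1}\sum\Delta_iA_i^2\le K$ with high probability. Together with (A.10) and (A.11), this shows that with high probability, for all $i$,
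$$\sup_u|\hat\zeta_i(u)-\zeta_i(u)|\le Kn^{-1/2}(\log n)(1+\Delta_iA_i),$$
and that $\zeta_i$ and $\hat\zeta_i$ have variation at most $K(1+\Delta_iA_i)$.

Given such data, the Gaussian process $n^{-1/2}\sum g_i(\hat\zeta_i-\zeta_i)$ has standard deviations at most $Kn^{-1/2}\log n$. As in Lemma A.3, its covering numbers are at most $1+K/\epsilon^2$. Its supremum is therefore at most $Kn^{-1/2}(\log n)^{3/2}$ with high probability. Applying (A.14) to $\zeta_i^2-\sigma^2$, with $1/\gamma=2/\alpha$, we also obtain $\sup_U|\hat\sigma-\sigma|\le Kn^{-1/2}\log n$ with high probability.

*Coverage.* Put $\delta_n=n^{-1/2}(\log n)^{4+1/\alpha}$ and $L_n=\sup_U\sqrt n\,|\hat\mu-\mu|/\hat\sigma$. Let $F$ be the distribution function of $\sup_U|Z|/\sigma$, where $Z$ is the Gaussian limit of the estimator.

Apply (A.14) first to $\nu_i=\xi_i$, with constant $\eta_i$ and $\gamma=\alpha$. Then apply it to $\nu_i=g_i\zeta_i$, with $\eta_i=O_i$ and $1/\gamma=1/\alpha+1/2$. With (A.13) and the preceding bounds, this gives variables $L$ and $L^*$, both with law $F$, such that
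$$|L_n-L|+|L_n^*-L^*|\le K\delta_n$$
with high probability. Moreover, $L^*$ is independent of the data.

For a separable centered Gaussian process with unit variances, its absolute supremum $L$ satisfies $\sup_xP(|L-x|\le\epsilon)\le4\epsilon(EL+1)$ [Chernozhukov, Chetverikov and Kato (2014b), Corollary 2.1]. Thus $F$ is Lipschitz, and for some constant $K_0$,
$$\sup_x|P(L_n\le x)-F(x)|\le K_0\delta_n .$$
By Markov's inequality, $P(|L_n^*-L^*|>K\delta_n\mid\text{data})\le n^{-1/2}$ outside probability $O(n^{-1/2})$. On that event, enlarging $K_0$ if needed,
$$\sup_x|P(L_n^*\le x\mid\text{data})-F(x)|\le K_0\delta_n .$$

For large $n$ choose $x_\pm$ with $F(x_\pm)=1-a\pm2K_0\delta_n$. Then $x_-\le b\le x_+$ outside probability $O(n^{-1/2})$. Comparing $P(L_n\le b)$ with $P(L_n\le x_\pm)$ gives $P(L_n\le b)=1-a+O(\delta_n)$. ∎
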